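# Periodic Trajectories in P-Time Event Graphs with a Single Binary Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a P-time event graph (P-TEG), the time that a token spends in a place must lie in a given interval. Zorzenon, Komenda and Raisch proved that a P-TEG with a consistent $d$-periodic trajectory also has a 1-periodic one. They deduced an existence test, strongly polynomial for markings of at most one token per place, and proposed extending it to safe P-time Petri nets. We show that these results break down when the interval of a single place is replaced by a set of two values. All statements concern live, strongly connected nets with bounded time windows. For safe nets with $P$ places and integer windows within $[0,W]$, the least admissible $d$ is $W^{\Theta(P)}$ in the worst case, for large $P$ and $W$. On one fixed safe net, the existence of a periodic trajectory is PSPACE-complete for integer windows written in binary, and undecidable for windows with endpoints in $\mathbb Z[\sqrt2]$. On nets with two transitions and integer windows, it is PSPACE-complete for unary markings and EXPSPACE-complete for binary markings. With one transition, in contrast, the least admissible $d$ is at most the square of the largest marking.

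## I. Introduction

P-time event graphs (P-TEGs) describe repetitive processes in which each operation has a shortest and a longest allowed duration. They are used for plants, such as electroplating lines and cluster tools, where a part is spoiled by waiting too long. A schedule that respects all bounds is called *consistent*. It is *$d$-periodic* with period $\lambda$ if it repeats, $d\lambda$ time units later, after every $d$ firings of each transition.

Zorzenon, Komenda and Raisch [1] showed that the set of periods of consistent $d$-periodic trajectories does not depend on $d$. With the algorithm of [2], this set is computed in $O(n^4)$ operations for a P-TEG with $n$ transitions and at most one initial token per place. For general markings, the bound in [1] is pseudo-polynomial. Consistency itself can also be tested efficiently [3], [4], and the cycle time analysis extends to systems that switch between modes in a prescribed periodic order [5]. The conclusions of [1] name safe P-time Petri nets as the next target.

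Nets with many conflicts are known to be hard. Reachability in safe Petri nets is PSPACE-complete [6]. So are periodic versions of many NP-complete problems [7], and shifts written in binary lead to EXPSPACE-completeness [8]. Finite systems with many non-convex constraints on differences can be NP-complete [9], and timed automata with irrational constants have undecidable problems [10], [11]. These results leave room for an extension of [1] to nets with very few conflicts. Models without upper bounds give some support to this hope. A heap model with two pieces has an optimal schedule that is periodic or Sturmian [12], and the least throughput of a live safe free-choice net is attained by a policy of small period [13].

The present paper considers a P-TEG in which *one* operation lasts either $\tau$ or $\tau'$, with nothing in between. We call it a *P-TEG with one choice*. Our safe examples are live safe free-choice P-time Petri nets with exactly one conflict. For live, strongly connected nets with bounded windows, we prove the following.

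(i) For safe nets with $P$ places and integer windows within $[0,W]$, the least admissible $d$ can be $W^{\Omega(P)}$ when $P$ and $W$ are large. It never exceeds $(W+2)^P$ (Theorem V.3).

(ii) On one fixed safe net, with the windows as the only input, the existence of a periodic trajectory is PSPACE-complete for binary integers and undecidable over $\mathbb Z[\sqrt2]$ (Theorem V.4). On a fixed P-TEG, the test of [1] takes a constant number of arithmetic operations and comparisons.

(iii) With two transitions and integer windows, the problem is PSPACE-complete for unary markings and EXPSPACE-complete for binary markings (Theorem V.5). Hence even the pseudo-polynomial bound of [1] does not extend, unless P = PSPACE.

Two transitions also suffice to make the least admissible $d$ exponential in the largest marking, whereas with one transition it is at most quadratic (Proposition IV.2).

All lower bounds come from Theorem V.1, which is the main new step. It shows that a single two-valued window, used once per cycle, can simulate any finite set of labels together with difference constraints that depend on those labels. To our knowledge, no such result was available for one choice. The machine simulations built on top of it use standard ideas, which are credited where they appear.

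Section II introduces a way of coding sequences by sets of integers. Section III defines the systems to be simulated. Section IV describes P-TEGs with one choice and proves the upper bounds. The simulation and the lower bounds are in Section V, and Section VI concludes.

### Notation

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $\mathbb Z[\sqrt2]=\{a+b\sqrt2\mid a,b\in\mathbb Z\}$. All formulas are in the standard algebra.

## II. Arithmetic preliminaries

In this section, a sequence of labels is represented by a sparse set of integers. As in a Sidon set, the distance between two elements carries information about both.

Fix $N\in\mathbb N$ and let
$$V=\{1,\dots,N\},\quad Q=6N+1,\quad R=Q^4,\quad G=\lceil 7R/6\rceil,\quad q_i=Q^{\,i\bmod 4}.$$
Since $Q>6N$, an integer has at most one expansion
$$eR+a_0+a_1Q+a_2Q^2+a_3Q^3,\qquad e,a_r\in\mathbb Z,\ |a_r|\le 3N. \tag{1}$$
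We call $a_0,\dots,a_3$ its *digits*, and read their positions modulo 4.

The *code* of a sequence $w\in V^{\mathbb Z}$ is the set of the integers $K_i=iR+w_iq_i$, $i\in\mathbb Z$. For $r\in\{0,1,2,3\}$, $u,v\in V$ and $e\in\mathbb Z$, put
$$\delta(r,u,e,v)=eR+vq_{r+e}-uq_r,$$
so that $K_{i+e}-K_i=\delta(i\bmod 4,w_i,e,w_{i+e})$. Let $D_e$ be the set of all values $\delta(\cdot,\cdot,e,\cdot)$, and let
$$F=\{s\in\mathbb N\mid s<7R/2\}\setminus(D_1\cup D_2\cup D_3).$$

**Proposition II.1.**

(a) If $e\notin4\mathbb Z$ and $\delta(r,u,e,v)=\delta(r',u',e',v')$, then $(r,u,e,v)=(r',u',e',v')$.

(b) In every code, $0<K_{i+1}-K_i\le G$, and no distance between two elements lies in $F$.

*Proof.* (a) Uniqueness of (1) gives $e=e'$. The number then has exactly one negative digit, $-u$ in position $r$, and exactly one positive digit, $v$.

(b) We have $|\delta(r,u,e,v)-eR|\le NQ^3<R/6$, which gives the first claim. Moreover, $K_{i+e}-K_i$ lies in $D_e$ for $e=1,2,3$ and exceeds $7R/2$ for $e\ge4$. ∎

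The converse holds up to translation and reflection.

**Proposition II.2.** Suppose that $A\subseteq\mathbb Z$ meets every set of $G+1$ consecutive integers, and that no distance between two of its elements lies in $F$. Then $A$ or $-A$ is a translate of the code of some $w\in V^{\mathbb Z}$. If also $A+d=A$ with $d\in\mathbb N$, then $d=4R\ell$ for some $\ell\in\mathbb N$, and $w_{i+4\ell}=w_i$ for all $i$.

*Proof.* Let $(\gamma_i)_{i\in\mathbb Z}$ be the gaps between consecutive elements of $A$. Each is at most $G+1<11R/6$ and is not in $F$, so it lies in $D_1$. Write $\gamma_i=\delta(r_i,u_i,1,v_i)$. Its nonzero digits are $-u_i$ in position $r_i$ and $v_i$ in position $r_i+1$.

A sum of two or three consecutive gaps is less than $7R/2$ and is not in $F$. Its expansion (1) is obtained by adding digits. Hence it lies in $D_2$ or $D_3$, respectively. It therefore has exactly two nonzero digits, and for a sum of two gaps their positions differ by 2.

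Consider $\gamma_i+\gamma_{i+1}$. If $r_{i+1}=r_i$, its nonzero digits are adjacent. If $r_{i+1}=r_i+2$, it has four nonzero digits. Both cases are impossible. In the remaining two cases the middle digit must cancel, so one of the following holds:

- $r_{i+1}=r_i+1$ and $u_{i+1}=v_i$ (a forward step);
- $r_{i+1}=r_i-1$ and $v_{i+1}=u_i$ (a backward step).

Suppose that two successive steps have opposite directions, and consider the sum of the three gaps involved. If their positions $r_i$ are $r,r+1,r$, the sum has a negative digit at $r$ and positive digits at $r+1$ and $r+2$. If they are $r,r-1,r$, it has negative digits at $r-1$ and $r$ and a positive digit at $r+1$. Either way there are three nonzero digits, a contradiction.

Thus all steps have the same direction. Passing to $-A$ reverses the sequence of gaps, so we may assume that all steps are forward. Renumber so that $r_i=i\bmod4$, and put $w_i=u_i$. Then $\gamma_i=K_{i+1}-K_i$, as required.

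If $A+d=A$, translation by $d$ advances every element of $A$ by the same number $e\ge1$ of places in the order. Hence $\gamma_{i+e}=\gamma_i$. Proposition II.1(a) gives $e=4\ell$ and $w_{i+e}=w_i$. Finally, $d=K_e-K_0=4R\ell$. ∎

## III. Cell systems

A cell system constrains a two-sided sequence of cells, each holding a label and a real number.

**Definition III.1.** A *cell system* consists of:

- a set of labels $V=\{1,\dots,N\}$ and a bound $B\in\mathbb N$;
- a nonempty closed interval $J_v\subseteq[0,B]$ for each $v\in V$;
- a finite list $\mathcal R$ of *rules* $(h,u,v,\alpha,\beta)$, with $h\in\mathbb N$, $u,v\in V$ and $\alpha,\beta\in[-B,B]$.

A *solution* is a sequence $(v_j,z_j)_{j\in\mathbb Z}$ with $v_j\in V$ and $z_j\in J_{v_j}$ such that, for every rule and every $j$,
$$v_j=u\ \text{ and }\ v_{j+h}=v\quad\Longrightarrow\quad \alpha\le z_{j+h}-z_j\le\beta .$$
It is *$\ell$-periodic* if $(v_{j+\ell},z_{j+\ell})=(v_j,z_j)$ for all $j$.

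The *span* $\bar h$ is the largest $h$ in a rule, or 1 if there are no rules. The *constants* are the numbers $\alpha,\beta$ and the endpoints of the $J_v$. A rule with $(\alpha,\beta)=(1,0)$ forbids the labels $u,v$ at distance $h$. Any condition on the labels of two cells at a given distance can therefore be imposed with at most $N^2$ rules.

Proposition II.1(a) does not cover shifts divisible by 4, so we rewrite cell systems to avoid them. A *link* is a tuple $(r,u,e,v,c)$ with $r\in\{0,1,2,3\}$, $u,v\in V$, $e\in\mathbb Z\setminus4\mathbb Z$ and $|c|\le B$. A sequence $(w_i,y_i)_{i\in\mathbb Z}$ in $V\times\mathbb R$ *satisfies* the link if
$$i\equiv r \pmod 4,\quad w_i=u,\quad w_{i+e}=v\quad\Longrightarrow\quad y_{i+e}\ge y_i+c .$$

**Proposition III.1.** For every cell system there is a list of $O(N^2+|\mathcal R|)$ links, with $|e|\le4\bar h+1$, that is satisfied exactly by the sequences
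$$w_{4j}=\dots=w_{4j+3}=v_j,\qquad y_{4j}=y_{4j+1}=\eta,\qquad y_{4j+2}=y_{4j+3}=\eta+z_j, \tag{2}$$
where $\eta\in\mathbb R$ and $(v_j,z_j)$ is a solution.

*Proof.* A two-sided bound on $y_{i+e}-y_i$ is a pair of links with shifts $e$ and $-e$. Contradictory bounds forbid a pair of labels. We can therefore impose, for all $j$:

- $w_{4j+r}=w_{4j+r+1}$ for $r=0,1,2$;
- $y_{4j}=y_{4j+1}$, $y_{4j+1}=y_{4j+4}$ and $y_{4j+2}=y_{4j+3}$;
- $y_{4j+2}-y_{4j+1}\in J_{w_{4j+2}}$;
- for each rule, $\alpha\le y_{4(j+h)+3}-y_{4j+2}\le\beta$ whenever $w_{4j+2}=u$ and $w_{4(j+h)+3}=v$.

The shifts used are $\pm1$, $\pm3$ and $\pm(4h+1)$. The first two conditions give the form (2). The last two say that $(v_j,z_j)$ is a solution. ∎

## IV. P-time event graphs with one choice

### A. Description of the model

An *event graph* is an ordinary Petri net in which each place $p$ has one upstream and one downstream transition. We denote the transitions by $t_1,\dots,t_n$, the initial marking by $m$, and its largest value by $\bar m$. An event graph is live exactly when every circuit carries a token. A live event graph is *safe*, meaning that no reachable marking has two tokens in a place, exactly when every place lies on a circuit with one token [14]. Both notions refer to the untimed net.

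**Definition IV.1.** A *P-TEG with one choice* is an event graph with a *window* $\iota(p)\subseteq\mathbb R_{\ge0}$ for each place $p$. One place, the *binary place*, has a window $\{\tau,\tau'\}$ with $\tau<\tau'$. All other windows are nonempty closed intervals. The net is *regular* if it is live and strongly connected and all windows are bounded. It has *integer windows* if all endpoints, including $\tau$ and $\tau'$, are integers.

*Remark 1.* In our constructions, the binary place is initially empty, leads from $t_1$ to $t_2$, and has a window $\{0,H\}$. It abbreviates the following P-time subnet. Transition $t_1$ feeds a place $p$, and a place $p''$ feeds $t_2$. Both have window $[0,0]$. A token moves from $p$ to $p''$ either through one new transition, or through two new transitions separated by a place $p'$ with window $[H,H]$. If the event graph is live and safe, the result is a live safe free-choice P-time Petri net whose only conflict is at $p$. Periodicity always refers to the transitions of the event graph.

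### B. Dynamics and upper bounds

Let $x_i(k)$, $k\in\mathbb N_0$, be the successive firing times of $t_i$. As in [1], a trajectory $x$ is *consistent* if it is non-decreasing in $k$ and, for each place $p$ from $t_j$ to $t_i$,
$$x_i(k+m(p))-x_j(k)\in\iota(p)\qquad\text{for all }k. \tag{3}$$
It is *$d$-periodic with period $\lambda$* if $x_i(k+d)=x_i(k)+d\lambda$ for all $i,k$. A consistent periodic trajectory extends periodically to $k\in\mathbb Z$ and remains consistent. We use this extension freely.

Let $\Lambda_d$ be the set of periods of consistent $d$-periodic trajectories, and let
$$d_{\min}=\inf\{d\in\mathbb N\mid\Lambda_d\neq\emptyset\}.$$
For a P-TEG, the theorem of [1] says that $\Lambda_d=\Lambda_1$, so $d_{\min}\in\{1,\infty\}$.

The next proposition applies the usual rounding argument for closed timing constraints [15].

**Proposition IV.1.** Consider regular P-TEGs with one choice and integer windows within $[0,W]$.

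(a) A consistent trajectory exists if and only if $d_{\min}<\infty$. This can be decided in space polynomial in $\bar m$ and the binary size of the net.

(b) If the net is safe, has $P$ places, and $d_{\min}<\infty$, then $d_{\min}\le(W+2)^P$.

*Proof.* Rounding all firing times down preserves every inequality or equality between a difference and an integer. So a consistent trajectory $x$ may be assumed integer-valued.

(a) Sum (3) along elementary paths and circuits, and use monotonicity. This gives $x_i(k)\le x_j(k)+nW$ and $x_i(k+1)\le x_i(k)+nW$. After subtracting $x_1(k)$, the block $(x(k),\dots,x(k+\bar m-1))$ thus has entries of absolute value at most $\bar mnW$.

Form a finite directed graph on such normalized blocks. Draw an arc when two blocks are, up to translation, the first and the last $\bar m$ vectors of a non-decreasing list $x(0),\dots,x(\bar m)$ satisfying (3) for $k=0$. A consistent trajectory gives an infinite walk, and hence a circuit. A circuit gives a periodic trajectory. A circuit can be guessed one node at a time, so Savitch's theorem yields the space bound.

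(b) Order the firings by time. Break ties by $k$, and then by an order of the transitions compatible with the initially empty places. Strong connectivity gives $x_j(k+\mu)\ge x_i(k)$ for all $i,j,k$ and some fixed $\mu$, so each firing has finitely many predecessors. Every token is produced before it is consumed. We thus obtain a firing sequence of the untimed net.

Once all initial tokens are gone, record the state after each firing of $t_1$. Each place is empty or holds one token with age in $\{0,\dots,W\}$. Two records at some distance $d\le(W+2)^P$ coincide, and the timed sequence between them can be repeated forever. It restores the marking of a connected event graph, so it fires every transition $d$ times. Discarding an initial range of indices $k$ leaves a $d$-periodic trajectory. ∎

With one transition, the circuit weight method of [1] still gives a small bound.

**Proposition IV.2.** If a regular P-TEG with one choice has a single transition and $d_{\min}<\infty$, then $d_{\min}\le\bar m^2$.

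*Proof.* Let the binary place carry $\mu\ge1$ tokens, and let $\hat x$ be a consistent periodic trajectory. Consider the sequences of the form
$$x(\mu k+r)=\hat x(r)+\tau k+(\tau'-\tau)y_r(k),\qquad 0\le r<\mu,\quad y_r(k)\in\mathbb Z .$$
They include $\hat x$. The binary place requires $0\le y_r(k+1)-y_r(k)\le1$. These bounds, the other windows and monotonicity are together equivalent to finitely many inequalities
$$y_{r'}(k+s)\ge y_r(k)+c\quad\text{for all }k,\qquad\text{where } |\mu s+r'-r|\le\bar m .$$
Each $c$ can be rounded up to an integer.

For each inequality, draw an arc from $r$ to $r'$ with weight $c-s\theta$. Let $\Theta$ be the set of $\theta\in\mathbb R$ for which no circuit has positive weight. By Gallai's theorem [16], $\theta\in\Theta$ exactly when there are reals $\eta_r$ with $\eta_{r'}\ge\eta_r+c-s\theta$ on all arcs. The sequences $y_r$ belonging to $\hat x$ have a common mean slope, and averaging over a period shows that this slope lies in $\Theta$. Hence $\Theta$ is a nonempty closed subinterval of $[0,1]$.

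Its least element is $\theta=\sum c/\sum s$, with sums taken along some elementary circuit for which $q=|\sum s|\neq0$. This circuit has at most $\mu$ arcs, so
$$\mu q=\Big|\sum(\mu s+r'-r)\Big|\le\mu\bar m .$$
For this $\theta$, the sequences $y_r(k)=\lfloor\eta_r+k\theta\rfloor$ satisfy all the inequalities. They define a consistent $\mu q$-periodic trajectory, and $\mu q\le\bar m^2$. ∎

## V. Periodic trajectories and cell systems

We now show that two transitions suffice to simulate any cell system. Given such a system, take $R$, $G$ and $F$ from Section II, and put
$$H=3B+G,\qquad M=H+B,\qquad L=2M .$$

**Theorem V.1.** For every cell system there is a regular P-TEG with one choice and two transitions such that, for all $d\in\mathbb N$,
$$\Lambda_d=\begin{cases}\{L\}&\text{if } d=4R\ell,\ \ell\in\mathbb N, \text{ and the cell system has an $\ell$-periodic solution},\\ \emptyset&\text{otherwise.}\end{cases} \tag{4}$$
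It has $O(N^4+|\mathcal R|)$ places, largest marking $\bar m\le6\bar hR$, and windows within $[0,(\bar m+1)L]$.

*Proof.* *Construction.* Take the links of Proposition III.1. Let $X$ be the list consisting of

- the pairs $(s,1)$ and $(-s,1)$, for each $s\in F$;
- the pair $(\delta(r,u,e,v),c)$, for each link $(r,u,e,v,c)$.

Write $g_i(k)=x_i(k)-Lk$ for $i=1,2$. The net will impose, for all $k$,
$$g_2(k)-g_1(k)\in\{0,H\}, \tag{5}$$
$$g_1(k+s)-g_2(k)\ge c-H\qquad\text{for }(s,c)\in X, \tag{6}$$
$$g_2(k+1)-g_1(k)\ge1, \tag{7}$$
$$g_1(k+G)-g_2(k)\le G-1. \tag{8}$$

Condition (5) is an empty binary place from $t_1$ to $t_2$. Each of (6)–(8) can be written as $g_i(k+s)-g_j(k)\ge c'$, with $\{i,j\}=\{1,2\}$, $s\ne0$ and $|c'|\le M$. Represent it as follows.

- If $s>0$, add a place from $t_j$ to $t_i$ with $s$ tokens and window $[sL+c',\,sL+M]$.
- If $s<0$, add a place from $t_i$ to $t_j$ with $|s|$ tokens and window $[\,|s|L-M,\,|s|L-c']$.

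The net is regular and has the stated size. Its consistent periodic trajectories satisfy (5)–(8) on $\mathbb Z$. Conversely, any solution of (5)–(8) with values in $[0,M]$ gives a consistent trajectory.

Call an index $k$ *long* if the difference in (5) is $H$, and *short* otherwise.

*From trajectories to solutions.* Take a consistent $d$-periodic trajectory with period $\lambda$, and let $A$ be its set of long indices. Then
$$A+d=A,\qquad g_1(k+d)=g_1(k)+d(\lambda-L). \tag{9}$$
By (6),
$$k,\,k+s\in A,\ \ (s,c)\in X\quad\Longrightarrow\quad g_1(k+s)\ge g_1(k)+c. \tag{10}$$

Two elements of $A$ cannot be at a distance $s\in F$, because the pairs $(s,1)$ and $(-s,1)$ would contradict each other in (10). Nor can $k,\dots,k+G$ all be short. In that case (7) would give $g_1(k+G)\ge g_1(k)+G=g_2(k)+G$, contrary to (8). Hence Proposition II.2 applies to $A$.

Properties (9) and (10) are preserved when $A$ is replaced by $-A$ and $g_1(k)$ by $-g_1(-k)$, and we use nothing else from here on. So we may assume that $A=\{k_0+K_i\mid i\in\mathbb Z\}$, where $(K_i)$ is the code of a $4\ell$-periodic sequence $w$ and $d=4R\ell$.

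Put $y_i=g_1(k_0+K_i)$. By (10), the sequence $(w_i,y_i)$ satisfies all links, so it has the form (2). In particular $y_{4\ell}=y_0$, and (9) yields $\lambda=L$. Thus $y$ is $4\ell$-periodic, and the solution in (2) is $\ell$-periodic.

*From solutions to trajectories.* Take an $\ell$-periodic solution. Define $(w_i,y_i)$ by (2) with $\eta=0$, so that $y_i\in[0,B]$. With $(K_i)$ the code of $w$, set
$$g_1(K_i)=y_i,\qquad g_2(K_i)=y_i+H,$$
$$g_1(k)=g_2(k)=2B+k-K_i\qquad\text{for }K_i<k<K_{i+1}.$$
These sequences are $4R\ell$-periodic, take values in $[0,M]$ and satisfy (5). By Proposition II.1(b), their values at short indices lie in $[2B+1,\,2B+G-1]$.

To verify (6), recall that $c\le B$, and distinguish three cases.

- If $k$ is short, then $g_2(k)+c-H\le0\le g_1(k+s)$.
- If $k$ is long and $k+s$ is short, then $g_2(k)+c-H\le2B\le g_1(k+s)$.
- If $k=K_i$ and $k+s=K_{i+e}$, then $|s|\notin F$, so $(s,c)$ comes from a link. By Proposition II.1(a), this link is $(i\bmod4,w_i,e,w_{i+e},c)$. It gives $y_{i+e}\ge y_i+c$, which is (6).

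For (7), if $k+1$ is long, then $g_2(k+1)\ge H\ge g_1(k)+1$. If $k+1$ is short, the difference equals 1 when $k$ is short and is at least $B+1$ when $k$ is long. Finally, (8) holds because $g_1\le2B+G-1$ and $g_2\ge2B+1$ everywhere. Hence $L\in\Lambda_{4R\ell}$. ∎

Places with many tokens can be traded for additional transitions. The version below also makes the net safe and keeps the windows small.

**Theorem V.2.** For every cell system there is a safe regular P-TEG with one choice that satisfies (4), has $O(\bar hN^4+|\mathcal R|)$ places, and has windows within $[0,2L]$.

*Proof.* Start from the net of Theorem V.1 and keep its binary place. For $i=1,2$, introduce transitions $t_{i,0}=t_i,\ t_{i,1},\dots,t_{i,2\bar m-1}$. Join $t_{i,e}$ to $t_{i,e+1}$ by a place with $e\bmod2$ tokens and window $[M,M]$. On periodic trajectories, these places say exactly that
$$x_{i,e}(k)=x_i(k-\lfloor e/2\rfloor)+eM=Lk+(e\bmod2)M+g_i(k-\lfloor e/2\rfloor). \tag{11}$$

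Consider an original place from $t_j$ to $t_i$ with $\mu\ge1$ tokens and window $\iota$. Replace it by a place from $t_{j,2\mu-1}$ to $t_i$ with one token and window $\iota-(2\mu-1)M\subseteq[0,L]$. By (11), the constraint is unchanged.

Finally, for every place $p$ now present, add a place in the opposite direction with $1-m(p)$ tokens and window $[0,2L]$. Every place then lies on a circuit with one token, and the net is strongly connected. Apart from the binary place, every empty place leads from a transition with even $e$ to one with odd $e$. So no circuit is empty, and the net is live and safe.

The reverse places can only remove trajectories, and they keep those constructed in the proof of Theorem V.1. Indeed, by (11), a sojourn time in a reverse place is $M$ or $L$ plus a difference of two values of $g_1,g_2$. These values lie in $[0,M]$, so the sojourn time lies in $[0,2L]$. Therefore (4) still holds. ∎

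*Remark 2.* In both theorems, the untimed marked net depends only on $N$ and on the triples $(h,u,v)$ of the rules. Each endpoint of a window is an integer, possibly plus or minus one constant of the cell system. For integer constants, the net of Theorem V.1 is computable, with numbers in binary, in time polynomial in $N$, $|\mathcal R|$, $\log\bar h$ and $\log B$.

### A. Length of periodic trajectories

**Theorem V.3.** There is a constant $\varepsilon>0$ such that the following hold for all sufficiently large integers $P$, $W$ and $\mu$.

(a) Among safe regular P-TEGs with one choice, at most $P$ places and integer windows within $[0,W]$, the largest finite value of $d_{\min}$ lies between $W^{\varepsilon P}$ and $(W+2)^P$.

(b) Some regular P-TEG with one choice, two transitions, integer windows and $\bar m\le\mu$ has $2^{\varepsilon\mu}\le d_{\min}<\infty$.

*Proof.* The upper bound is Proposition IV.1(b). For the lower bounds, fix integers $h,B\ge2$. We describe a counter with $h$ digits in base $B$.

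There are 16 labels $(b,b',c,c')\in\{0,1\}^4$, and every $J_v$ is $[0,B]$. Call cell $j$ *first* if $b_j\ne b'_j$. The following conditions take $O(h)$ rules and have span $h$:

- $b'_{j+1}=b_j$ and $b_{j+h}\ne b_j$;
- no two first cells are at distance less than $h$;
- $c_{j+1}=1$ if cell $j+1$ is first, and $c_{j+1}=c'_j$ otherwise;
- $z_{j+h}-z_j=c_j-Bc'_j$.

By the first two conditions, any $h$ consecutive cells contain exactly one first cell. A solution thus splits into rows of length $h$, each starting at a first cell.

A periodic solution exists. Let row $a\in\mathbb Z$ have $b=a\bmod2$, and let its values $z$ be the digits of $a\bmod B^h$, least significant first. Let $c$ and $c'$ be the incoming and outgoing carries when 1 is added.

Conversely, any $\ell$-periodic solution has $\ell=hq$ for some $q\in\mathbb N$. For $0\le i<h$, let $C_i$ and $C'_i$ be the sums of $c$ and $c'$ in column $i$ over $q$ consecutive rows. The last two conditions give
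$$C_0=q,\qquad C_{i+1}=C'_i,\qquad C_i=BC'_i,\qquad\text{and hence}\quad q=B^hC'_{h-1}. \tag{12}$$
So both associated nets have $B^h\le d_{\min}<\infty$.

Since $N=16$, the net of Theorem V.2 has at most $Ch$ places and integer windows within $[0,CB]$, for an absolute constant $C$. Choosing $h=\lfloor P/C\rfloor$ and $B=\lfloor W/C\rfloor$ gives $B^h\ge W^{P/(4C)}$ for large $P,W$. This proves (a). For (b), use Theorem V.1 with $B=2$ and $h=\lfloor\mu/(6R)\rfloor$. ∎

### B. Complexity of the existence problem

The next proof fixes a universal machine and places its input in a number, as is done for vector addition systems in [17]. Storing an unbounded counter in a fractional part is the idea behind the undecidability results for timed automata in [10], [11].

**Theorem V.4.** There is a fixed live, safe, strongly connected event graph, with one place designated as binary, for which the problem "given bounded windows, is $d_{\min}<\infty$?" is

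(a) PSPACE-complete for integer windows written in binary;

(b) undecidable for windows with endpoints in $\mathbb Z[\sqrt2]$, each given by two integers.

*Proof.* Membership in PSPACE is Proposition IV.1(a).

*A fixed machine.* Fix a deterministic Turing machine with two behaviors. On words starting with 0, it decides a PSPACE-complete language in linear space; such a language exists by padding. On words starting with 1, it accepts an undecidable language.

Storing the two halves of the tape as integers gives a fixed deterministic counter machine $\mathcal M$ with the following properties [18]. For a word $\omega$, it starts with a number $\nu(\omega)$ in its first counter and zero in the others. This number has $O(|\omega|)$ bits and is computable in polynomial time. The machine reaches its accepting state, which has no outgoing instruction, exactly when $\omega$ is accepted. On words starting with 0, its counters are bounded by $2^{O(|\omega|)}$. So is the length of an accepting run, since no configuration repeats.

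We convert $\mathcal M$ into a nondeterministic machine $\mathcal M'$ with counters in $\mathbb Z$. Each instruction of $\mathcal M'$ goes from one state to another, requires some counters to be zero, and then adds a vector to the counters.

1. Replace each instruction "if counter $i$ is positive, decrement it" by the following routine. Move one or more units, one at a time, from counter $i$ to an auxiliary counter, and test counter $i$ for zero. Move units back, and test the auxiliary counter for zero. Then decrement counter $i$. If the auxiliary counter starts at zero, the routine can be completed exactly when counter $i$ is positive, and it then has the intended effect.
2. Add a step counter, which every instruction defined so far increments.
3. At the accepting state, add for each counter a loop that decrements it. Also add a *restart* instruction, which tests all counters for zero, adds $\nu(\omega)$ to the first, and goes to the initial state.

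A nonempty closed sequence of instructions whose vectors sum to zero must contain the restart. Otherwise it either consists of decrementing loops only, or avoids them and increases the step counter. After a restart, $\mathcal M'$ can return to the accepting state only by following the computation of $\mathcal M$. Hence a cycle of configurations of $\mathcal M'$ exists only if $\omega$ is accepted.

Conversely, an accepting run, followed by emptying the counters and restarting, is a cycle with nonnegative counters. For words starting with 0, its counters are at most $B_\omega=2^{C|\omega|}$, where the constant $C\in\mathbb N$ is also chosen so that $B_\omega\ge\nu(\omega)$.

*The cell system.* Let $\mathcal M'$ have $r$ counters. The labels are the triples $(I,i,b)$, where $I$ is an instruction, $1\le i\le r$ and $b\in\{0,1\}$. For $i<r$, a label $(I,i,\cdot)$ must be followed by $(I,i+1,\cdot)$. A label $(I,r,\cdot)$ must be followed by $(I',1,\cdot)$, where $I'$ starts in the state in which $I$ ends.

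The interval of $(I,i,b)$ is $\{0\}$ if $I$ tests counter $i$, and $[0,B]$ otherwise. If $I$ adds $a$ to counter $i$, a cell $j$ with this label must satisfy
$$z_{j+r}-z_j=\Delta(a,b).$$
Only $B$ and the constants will depend on the input. By Remark 2, Theorem V.2 therefore produces a single untimed net.

(a) Take $B=B_\omega$ and $\Delta(a,b)=a$. If $\omega$ is accepted, the cycle above is a periodic solution. Conversely, a periodic solution gives a closed sequence of instructions with zero sum. This sequence contains the restart, at which all values are zero. So the solution is a cycle of integer configurations of $\mathcal M'$, and $\omega$ is accepted. The windows are computable in polynomial time.

(b) Take $B=1$ and $\Delta(a,b)=a\sqrt2-\lfloor a\sqrt2\rfloor-b$. A cycle of $\mathcal M'$ gives a periodic solution: represent a counter value $c$ by the fractional part of $c\sqrt2$, and choose $b$ accordingly.

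Conversely, take a periodic solution. Since $\sqrt2$ is irrational, the integers added to each counter over a period sum to zero. So a restart occurs, and there all $r$ values are zero. Define integer counters from that point on by adding the vectors of the instructions. Each value $z$ is congruent to $c\sqrt2$ modulo 1, where $c$ is the corresponding counter. Thus $z=0$ implies $c=0$, and all zero tests are valid. We obtain a cycle of $\mathcal M'$, so $\omega$ is accepted. ∎

The last theorem fixes the number of transitions and lets the places and markings vary.

**Theorem V.5.** For regular P-TEGs with one choice, two transitions and integer windows, deciding whether $d_{\min}<\infty$ is

(a) PSPACE-complete if markings are written in unary, whether windows are unary or binary;

(b) EXPSPACE-complete if all numbers are written in binary.

*Proof.* Both upper bounds follow from Proposition IV.1(a).

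For hardness, we use a computation tableau. Fix a deterministic one-tape Turing machine for a complete language. On a nonempty word $\omega$, it stays within $h>|\omega|$ tape cells, where $h$ is polynomial in $|\omega|$ in case (a) and $2^{\mathrm{poly}(|\omega|)}$ in case (b). It accepts by remaining forever on the leftmost cell in an accepting state.

A configuration is a word of length $h$ over a fixed alphabet of size $S\ge2$. Each symbol of the next configuration is determined by the current symbol and its two neighbors, with a border symbol at the ends. An accepting computation reaches acceptance in fewer than $S^h$ steps.

A label of the cell system consists of:

- a tag $\kappa\in\{0,\dots,|\omega|\}$;
- a configuration symbol and copies of its two neighbors;
- a digit $a\in\{0,\dots,S-1\}$, carry bits $c,c'$, and a reset bit.

Thus $N=O(|\omega|)$. Let $B=h$. The interval of a label is $\{0\}$ if $\kappa=0$, and $[0,h-1]$ otherwise. If $\kappa_{j+1}=0$, require $z_{j+1}-z_j=1-h$. Otherwise, require $z_{j+1}-z_j=1$ and $\kappa_{j+1}=\min(\kappa_j+1,|\omega|)$.

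Because $z$ is bounded, the cells with tag 0 occur exactly every $h$ positions. They cut a solution into rows. The tag of a cell determines which symbol of the initial configuration belongs in its column.

The remaining conditions involve only labels at distance 1 or $h$:

- The copies of neighboring symbols are correct, with border symbols at the ends of a row.
- The carry $c$ is 1 in the first cell of a row and equals the preceding $c'$ elsewhere. Moreover, $a_{j+h}=a_j+c_j-Sc'_j$.
- The reset bit is constant on a row and equals $c'$ of its last cell.
- After a row with reset bit 0, the symbols of the next row follow the transition rule of the machine.
- A row with reset bit 1 starts with an accepting symbol, and the next row is the initial configuration.

If $\omega$ is accepted, list its first $S^h$ configurations, number them $0,\dots,S^h-1$ in the digits $a$, and repeat the list. This is a periodic solution.

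Conversely, in a periodic solution, the calculation (12) with base $S$ shows that reset rows occur. The rows from just after one reset row up to the next reset row form the computation on $\omega$. The last of them is accepting.

There are $O(|\omega|^2)$ rules. Theorem V.1 gives a net with polynomially many places, whose markings and windows are bounded by a polynomial in $h$ and $|\omega|$. It can be written in polynomial time, in unary for (a) and in binary for (b). ∎

*Remark 3.* By Proposition IV.1(a), Theorems V.4(a) and V.5 hold equally for the existence of any consistent trajectory. Periodic trajectories have bounded delays between transitions, so they also hold for bounded consistency in the sense of [1].

### C. Example

The constants in Theorem V.1 are large, but its mechanism is visible in the following net with six places.

| From | To | Tokens | Window |
|---|---|---|---|
| $t_1$ | $t_2$ | 0 | $\{0,4\}$ |
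| $t_1$ | $t_2$ | 1 | $[5,7]$ |
| $t_1$ | $t_2$ | 2 | $[0,11]$ |
| $t_2$ | $t_1$ | 1 | $[1,8]$ |
| $t_2$ | $t_1$ | 2 | $[5,12]$ |
| $t_2$ | $t_1$ | 3 | $[0,14]$ |

With $L=H=4$, these windows impose (5)–(8) for $G=3$ and $X=\{(\pm1,1),(\pm2,1)\}$. Hence two long indices cannot be at distance 1 or 2, and four consecutive indices cannot all be short. The gaps between long indices are therefore 3 or 4.

Conversely, any concatenation of the two blocks
$$(g_1,g_2)=(0,4),(1,1),(2,2)\qquad\text{and}\qquad(g_1,g_2)=(0,4),(1,1),(2,2),(3,3)$$
gives a consistent trajectory $x_i(k)=4k+g_i(k)$. So $\Lambda_d$ is nonempty exactly when $d$ is a sum of threes and fours, that is, when $d\notin\{1,2,5\}$.

## VI. Conclusions

One two-valued window is enough to simulate difference constraints governed by an arbitrary finite set of labels. As a result, the reduction from $d$-periodic to 1-periodic trajectories in [1] does not extend to live safe free-choice nets with a single conflict. With integer windows, the worst-case value of the least admissible $d$ grows from 1 to $W^{\Theta(P)}$. Unless P = PSPACE, the existence test has no polynomial-time extension even to one fixed net of this kind, and over $\mathbb Z[\sqrt2]$ it has no extension at all.

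We have not optimized the constants, and the fixed net of Theorem V.4 is very large. It remains open how small such a net can be, and which positions of the binary place in an event graph still allow a polynomial-time test.
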